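# Beyond Gibbs Assignments: Clustering without Spurious Local Minima via Tsallis Weights & Coupled Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The objectives behind $k$-means and EM have bad local minima for three or more clusters, however well separated the clusters are. $K$-harmonic means and fuzzy $c$-means have long been reported to suffer less from this problem, without a general theorem saying when or why. We answer this question by viewing their assignment rules as Tsallis softargmax weights with a matching objective. For the resulting family, with tail exponent $p$ and loss exponent $q$, we prove that tightly clustered data in $\mathbb R^d$ never produce a spurious local minimum *if and only if $q>2$ and $p>d-2$*. The result covers *any number of clusters with exactly as many centers*, and gradient descent recovers the clusters from almost every initialization. Our bounds are explicit, and their exponent is optimal. On *arbitrary* data, suitable exponents make every local minimum an $\widetilde O(\min\{d,k\})$-approximation for the $k$-center problem.

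## 1 Introduction

Most clustering algorithms in everyday use move $k$ centers downhill on a nonconvex objective. Srebro (2007) asked whether this is safe for the population likelihood of a Gaussian mixture. It is safe for two balanced components (Xu et al., 2016; Daskalakis et al., 2017). With three or more, Jin et al. (2016) found bad local optima at arbitrarily large separation. Two centers share one cluster while a third covers two, and softmax assignments give the redundant center only an exponentially small reason to leave.

Some older methods use assignments that decay polynomially. Zhang et al. (1999) and Zhang (2001) proposed $K$-harmonic means and claimed, on experimental grounds, that it is essentially insensitive to initialization; see also Hamerly & Elkan (2002). Jayaram & Klawonn (2013) asked whether fuzzy $c$-means can avoid undesired local minima, and studied examples. To our knowledge, neither method has a global landscape guarantee for general $k$. We formalize the question in the regime where EM fails: *if the data form $k$ sufficiently tight clusters, must every local minimum find them?*

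**Table 1.** Global guarantees for local search over cluster centers.

| | Assignments | Clusters | Centers | Outcome |
|---|---|---|---|---|
| Xu et al. (2016); Daskalakis et al. (2017) | softmax | $2$ | $2$ | succeeds from generic starts |
| Jin et al. (2016) | softmax | $k\ge3$ | $k$ | spurious optima |
| Qian et al. (2022) | hard | $k$ | $k$ | spurious optima, classified |
| Dasgupta & Schulman (2007); Zhou et al. (2025) | softmax | $k$ | $\gtrsim k\log k$ | succeeds when seeded from the data |
| **Theorem 4.1** | Tsallis | $k$ | $k$ | succeeds from almost every start |

Our starting point is an idea of Labbi et al. (2026) in reinforcement learning. They replace the softmax by a Tsallis softargmax and pair it with the regularizer that generates it. Exponentially flat regions then become only polynomially flat. We show that in clustering the same replacement can remove the traps altogether. Their Polyak–Łojasiewicz inequality has no global counterpart here, because coincident centers create saddle points. We prove a quantitative strict-saddle inequality instead.

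We make three contributions.

- We show that every configuration that covers the data poorly has a large gradient or a direction of negative curvature, with explicit bounds.
- We deduce global convergence of gradient descent, an iteration bound that is polynomial for fixed exponents, and an approximation guarantee on arbitrary data.
- We prove that both thresholds on the exponents are sharp. In particular, $K$-harmonic means with exponent $p\ge2$ is free of spurious minima on tight clusters exactly when $p>\max\{2,d-2\}$.

Section 2 fixes notation. Section 3 studies the landscape, Section 4 the algorithms, and Section 5 the counterexamples. Complete proofs are in the appendices.

**Related work.** *(Local minima in clustering.)* Qian et al. (2022) and Chen et al. (2024) describe the spurious minima of $k$-means and of the mixture likelihood. Seeding, extra centers and spectral methods can avoid them (Gonzalez, 1985; Dasgupta & Schulman, 2007; Vempala & Wang, 2004). These methods need less separation than we do; our subject is the landscape itself. In dimension one, Paul et al. (2007) minimize a product-of-distances criterion globally by an algebraic method.

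*(Polynomial assignments.)* Fuzzy $c$-means is treated by Bezdek (1981), and power $k$-means (Xu & Lange, 2019) anneals its exponent. Yu et al. (2004) determined when the configuration with all centers at the data mean is stable. Our simplex counterexample is an instance of that phenomenon.

*(Benign landscapes.)* The strict-saddle framework is from Ge et al. (2015). Panigrahy et al. (2018) used Earnshaw's theorem on harmonic potentials to exclude local minima of certain neural network losses. Our trace argument is of that type. We combine it with a dimension count reminiscent of Boumal et al. (2016).

## 2 Background

**Center-based clustering.** The data are a probability measure $\nu$ with finite support $X\subset\mathbb R^d$. For $k\ge2$ centers $\mu=(\mu_1,\dots,\mu_k)$, put $d_j(x)=|x-\mu_j|$. We measure quality by the covering radius
$$R(\mu)=\max_{x\in X}\min_j d_j(x).$$
A *second-order stationary point* of a $C^2$ function has zero gradient and positive semidefinite Hessian. Every local minimizer is one.

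**Soft assignments.** Given costs $z_1,\dots,z_k$, entropy regularization at temperature $\lambda$ yields weights proportional to $e^{-z_j/\lambda}$, as in EM. Tsallis regularization of order $\alpha\in(0,1)$ yields weights proportional to $(z_j+b)^{-1/(1-\alpha)}$, where $b$ is a normalizing shift that depends on $\lambda$ (Labbi et al., 2026). For positive costs, exactly one temperature gives $b=0$. We use this scale-free choice.

## 3 Coupling Assignments & Objective

Fix $p>0$ and $q\ge2$. Define a soft distance, memberships and an objective by
$$\rho(x)=\Big(\sum_j d_j(x)^{-p}\Big)^{-1/p},\qquad u_j=(\rho/d_j)^p,\qquad L(\mu)=\int\rho^q\,d\nu .$$
We set $\rho(x)=0$ when a center lies at $x$. Wherever $\rho>0$ we have $\sum_ju_j=1$, and always
$$k^{-1/p}\min_jd_j\le\rho\le\min_jd_j .$$

With $z_j=d_j^q$ and $\alpha=p/(p+q)$, Hölder's inequality gives
$$\rho^q=\min\Big\{\sum_j\pi_jz_j:\ \pi\ge0,\ \sum_j\pi_j^\alpha=1\Big\}.$$
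The minimizer satisfies $\pi_j\propto z_j^{-1/(1-\alpha)}$. Thus one Tsallis generator produces both the assignments and the objective. Up to a constant factor, $q=p$ gives $K$-harmonic means, for which $\alpha=1/2$. The case $q=2$ gives fuzzy $c$-means with fuzzifier $1+2/p$.

**Assumption C.** The set $X$ is partitioned into at most $k$ nonempty clusters $C_i$, each of mass at least $w$. Their largest diameter is $\sigma$.

**Assumption D.** A compact convex set $\mathcal K\supset X$ of diameter $D>0$ lies within distance $\sigma$ of an affine subspace of dimension $m\ge1$, and $p>m-2$.

Assumption C requires no separation, so any partition qualifies. In Assumption D one may always take $\mathcal K=\operatorname{conv}X$ and $m=\min\{d,k-1\}$, by passing the subspace through one point of each cluster. One may also take a ball and $m=d$. Set
$$\gamma=\min\Big\{1,\frac{p+2}m-1\Big\},\qquad K=10\sqrt{\frac{(p+2)(p+q)}\gamma},\qquad\tau=(K+1)\sigma,$$
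$$\theta=\frac{q-2}{p+q},\qquad r_0=\Big(\frac{12(p+q)}{\gamma w}\Big)^{\frac1{p+q}}\tau^\theta D^{1-\theta},\qquad R_0=2k^{1/p}r_0 .$$

For a direction $v=(v_1,\dots,v_k)$ and a point with $\rho(x)>0$, write
$$a_j=\frac{\langle\mu_j-x,v_j\rangle}{d_j^2},\qquad b_j=\frac{|v_j|}{d_j},\qquad\bar a=\sum_ju_ja_j .$$

**Lemma 3.1.** *Where $\rho>0$, we have $\partial_v\rho^q=q\rho^q\bar a$ and*
$$\partial_v^2\rho^q=q\rho^q\Big[\sum_ju_jb_j^2-(p+2)\sum_ju_ja_j^2+(p+q)\bar a^2\Big].\tag{1}$$
*The function $L$ is $C^1$, and it is $C^2$ if $q>2$. Points with $\rho(x)=0$ contribute nothing to these derivatives. At a critical point with $L>0$, all centers lie in $\operatorname{conv}X$.*

The next inequality is our main result.

**Theorem 3.2.** *Assume C, D and $q>2$. Let $\mu\in\mathcal K^k$ and $r>0$ satisfy $r_0\le r\le R(\mu)/(2k^{1/p})$. With $\Lambda=\gamma w\,r^{p+q}/D^{p+2}$,*
$$\lambda_{\min}\big(\nabla^2L(\mu)\big)\le-\frac{q\Lambda}4+\frac{2(p+q)}{q\,w\,r^q}\,|\nabla L(\mu)|^2 .$$

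The proof is in Appendix B. Its mechanism is easiest to see when the clusters are single points.

***Sketch of the proof for point clusters.*** Let $X$ have $k$ points, and let $\mu$ be a critical point with no center on $X$.

*Step 1.* The first two sums in (1) give one block for each center. Each block is a positive combination of matrices $I-(p+2)nn^\top$ with $|n|=1$. Its trace is negative when $p>d-2$. So each center has a negative direction, and these directions span a $k$-dimensional space.

*Step 2.* The last term of (1) involves only $k$ linear forms $v\mapsto\bar a(x)$, one per data point. A positive combination of them is the gradient, which vanishes. They therefore have rank at most $k-1$, and some nonzero direction from Step 1 annihilates them all. $\square$

For clusters of positive size, $\bar a$ is almost constant on any cluster far from all centers. The other clusters contribute curvature $O(\tau^{q-2})$. The polynomial tail guarantees negative curvature of order $\Lambda$, which dominates when $q>2$ and the clusters are tight.

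Let $\Delta$ be the least distance between points of different clusters. We say that $\mu$ *recovers the clusters* if assigning each point to its nearest center gives exactly the partition $(C_i)$.

**Corollary 3.3.** *Assume C, D and $q>2$, and let $\mu\in(\mathbb R^d)^k$ be a second-order stationary point of $L$.*

1. *We have $R(\mu)\le R_0$.*
2. *If there are exactly $k$ clusters and $\Delta>3R_0$, then $\mu$ recovers the clusters.*
3. *Suppose also that $\sigma>0$ and that, for some $\beta>0$, $\int_{C_i}|x-y|^{q-2}d\nu(x)\ge\beta\sigma^{q-2}$ for all $i$ and $y$. There is $C=C(p,q)$ such that, if $\Delta\ge C(k/\beta)^{1/p}R_0$, then $\mu$ is the unique global minimizer up to relabeling.*

For fuzzy $c$-means the corollary fails, as Section 5 shows. A guarantee survives for clusters in convex position, which is the generic situation for tight clusters when $k\le d+1$.

**Theorem 3.4.** *Assume C, D and $q=2$. Suppose there are at least two clusters, and each $\operatorname{conv}C_i$ is at distance at least $h>0$ from $\operatorname{conv}(X\setminus C_i)$. Then every local minimizer satisfies*
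$$R(\mu)\le2k^{1/p}D\,\big(2\tau/(wh)\big)^{1/(p+2)} .$$

## 4 Convergence Analysis

**Gradient descent.** No seeding, restart or extra center is needed.

**Theorem 4.1.** *Assume C, D and $q>2$. Let $B\supset X$ be an open ball of diameter $D'$, and let $0<\eta<[q(p+q)D'^{\,q-2}]^{-1}$. For Lebesgue-almost every $\mu^0\in B^k$, the iterates $\mu^{t+1}=\mu^t-\eta\nabla L(\mu^t)$ converge to a second-order stationary point. Corollary 3.3 therefore applies to the limit.*

**An explicit iteration bound.** To obtain a rate, we add a standard negative-curvature step. Like Labbi et al. (2026), we keep the iterates in the region where our inequality holds by an operator that can only improve the objective. Here that operator is projection onto $\mathcal K$. Rescale so that $D=1$, and let $M=M(p,q)$ be the constant of Appendix C.

> **Algorithm 1.** Start at any $\mu^0\in\mathcal K^k$. For $t=0,1,\dots$:
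> 1. Find a unit eigenvector $v$ for the least eigenvalue of $\nabla^2L(\mu^t)$. Let $\lambda\ge0$ be the negative part of that eigenvalue.
> 2. Among $\mu^t-\nabla L(\mu^t)/M$ and $\mu^t\pm\lambda v/M$, choose the point of least cost.
> 3. Project its centers onto $\mathcal K$ to obtain $\mu^{t+1}$.

**Theorem 4.2.** *Assume C, D and $q\ge3$, and let $\varepsilon>R_0$. All but at most*
$$C(p,q)\,(\gamma w)^{-3}\big(k^{1/p}D/\varepsilon\big)^{3(p+q)}$$
*iterates of Algorithm 1 satisfy $R(\mu^t)<\varepsilon$. Under the hypotheses of Corollary 3.3(2), with $\varepsilon=\Delta/3$, these iterates recover the clusters.*

The bound is polynomial when $\min\{d,k\}$ and the exponents are fixed. It grows exponentially with $p+q$.

**Remark 4.3 (The classical iteration).** The $K$-harmonic means update is $\mu\mapsto\mu-A(\mu)^{-1}\nabla L(\mu)$, where $A$ is diagonal and positive when $L>0$. At a fixed point with negative curvature, its Jacobian $I-A^{-1}\nabla^2L$ has an eigenvalue above one. So Corollary 3.3 also covers all of its linearly stable fixed points.

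**Guarantees for specific exponents.** A larger $q$ makes the dependence on the diameter logarithmic. In the next two corollaries, $\nu$ is the empirical measure of $n$ points, $m=\min\{d,k-1\}$ and $p=2m+\log k$. The constant $C$ is absolute.

**Corollary 4.4 (Arbitrary data).** *Suppose $R^\star=\min_\mu R(\mu)>0$, and let $q\ge3+\log n+(p+2)\log(\operatorname{diam}X/R^\star)$. Every second-order stationary point satisfies*
$$R(\mu)\le C\sqrt{p(p+q)}\;R^\star .$$

For the least admissible $q$, the factor is $\min\{d,k\}$ up to logarithms.

**Corollary 4.5 (Gaussian mixtures).** *Draw $n$ points from a mixture of $k$ Gaussians with covariances at most $s^2I$ and weights at least $\log(k/\delta)/n$. Put $\bar\sigma=2s(\sqrt d+\sqrt{2\log(n/\delta)})$. Let $\bar D$ be $\bar\sigma$ plus an upper bound on the distances between the means, and take $q=3+\log n+(p+2)\log(\bar D/\bar\sigma)$. If the means are at least $C\sqrt{p(p+q)}\,\bar\sigma$ apart, then with probability at least $1-2\delta$ every second-order stationary point groups the sample exactly by component.*

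## 5 Sharpness

Call $(p,q)$ *benign in dimension $d$* if the following holds. For all $k$, $w$ and $\varepsilon>0$ there is $\delta>0$ such that, whenever data in $\mathbb R^d$ satisfy Assumption C with $\sigma\le\delta\operatorname{diam}X$, every local minimizer has $R(\mu)\le\varepsilon\operatorname{diam}X$.

**Theorem 5.1.** *Let $p>0$ and $q\ge2$.*

1. *The pair $(p,q)$ is benign in dimension $d$ if and only if $q>2$ and $p>d-2$.*
2. *For $q>2$, the exponent $\theta$ is optimal. There are data on a line, with $k=5$, $w=1/7$, $D=\operatorname{diam}X$ and arbitrarily small $\sigma/D>0$, that have a local minimizer with $R(\mu)\ge c(p,q)\,\sigma^\theta D^{1-\theta}$.*

The tail must therefore be light enough for coincident centers to split, which requires $p>d-2$. It must also be heavy enough to pull redundant centers out of their clusters. For fixed $q$, the optimal exponent $\theta$ tends to zero as $p\to\infty$, which is the limit of hard assignments.

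## 6 Conclusion

We determined which Tsallis-weighted clustering objectives are free of spurious minima on tightly clustered data. This proves a precise form of the robustness claimed for $K$-harmonic means, and identifies where the claim fails. Two questions remain open. One is whether a natural descent method converges in time polynomial in both $k$ and $d$. The other is whether some smooth objective achieves a constant factor in Corollary 4.4.

## Appendix A. Smoothness of the objective

**Proof of Lemma 3.1.** We have $\partial_v\log d_j=a_j$ and $\partial_va_j=b_j^2-2a_j^2$. Hence $\partial_v\log\rho=\bar a$ and $\partial_vu_j=pu_j(\bar a-a_j)$. It follows that
$$\partial_v\bar a=\sum_ju_jb_j^2-(p+2)\sum_ju_ja_j^2+p\bar a^2 .$$
Since $\partial_v^2\rho^q=q\rho^q(\partial_v\bar a+q\bar a^2)$, this proves (1).

Note that $\bar a^2\le\sum u_ja_j^2\le\sum u_jb_j^2\le|v|^2/\rho^2$. Consequently,
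$$|\partial_v\rho^q|\le q\rho^{q-1}|v|,\qquad|\partial_v^2\rho^q|\le q(p+q)\rho^{q}\sum_ju_jb_j^2\le q(p+q)\rho^{q-2}|v|^2.\tag{2}$$
For fixed $x$, the value $\rho$ is at most the distance from $\mu$ to the set $\{\rho=0\}$. So (2) shows that the first derivative exists, vanishes and is continuous on that set. The same holds for the second derivative when $q>2$.

Finally,
$$\nabla_{\mu_j}L=q\int_{\rho>0}\frac{\rho^qu_j}{d_j^2}(\mu_j-x)\,d\nu(x).\tag{3}$$
If $L>0$ and this vanishes, then $\mu_j$ is a weighted mean of data points. $\square$

We will also need a lower bound. Fix an index $o$. Then
$$\sum_ju_ja_j^2-\bar a^2\le\sum_ju_j(a_j-a_o)^2\le2(1-u_o)b_o^2+2\sum_{j\ne o}u_jb_j^2 .$$
Because $q\ge2$, identity (1) gives
$$\frac{\partial_v^2\rho^q}{q\rho^q}\ge\big[u_o-2(p+2)(1-u_o)\big]b_o^2-2(p+2)\sum_{j\ne o}u_jb_j^2.\tag{4}$$

## Appendix B. The strict-saddle inequality

Fix $\mu\in\mathcal K^k$. Call a cluster *served* if one of its points is within distance $K\sigma$ of a center. On a served cluster, $\rho\le\min_jd_j\le\tau$. Let $U$ be the union of the unserved clusters. Keeping this set fixed, write
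$$L_U=\int_U\rho^qd\nu,\qquad L_i=\int_{C_i}\rho^qd\nu .$$
The function $L_U$ is smooth near $\mu$.

### B.1 Constructing an escape direction

**Lemma B.1.** *Assume C, D and $q\ge2$. Let $C_*$ be an unserved cluster on which $\rho\ge r>0$. Then some unit vector $v$ satisfies*
$$\partial_v^2L_U\le-\frac{q\gamma w\,r^{p+q}}{2D^{p+2}}+\frac{p+q}{q\,w\,r^q}(\partial_vL_U)^2 .$$

*Proof.* Put $\kappa=(p+2)(p+q)/K^2=\gamma/100$, and
$$\mathcal A(v)=\int_U\rho^q\sum_ju_ja_j^2\,d\nu,\qquad\mathcal B(v)=\int_U\rho^q\sum_ju_jb_j^2\,d\nu .$$

*Step 1: one direction per center.* Let $H$ be the linear space parallel to the subspace of Assumption D. For $x\in U$, the component of $\mu_j-x$ orthogonal to $H$ has length at most $2\sigma\le2d_j/K$. The projection of $n_j=(\mu_j-x)/d_j$ onto $H$ thus has squared length at least $1-4/K^2\ge1-\kappa$.

Averaging over an orthonormal basis of $H$, we find a unit vector $e_j$ with
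$$\int_U\frac{\rho^qu_j}{d_j^2}\langle n_j,e_j\rangle^2d\nu\ge\frac{1-\kappa}m\int_U\frac{\rho^qu_j}{d_j^2}\,d\nu .$$
On the $k$-dimensional space $V=\{(t_1e_1,\dots,t_ke_k):t\in\mathbb R^k\}$ we therefore have
$$\mathcal A\ge(1-\kappa)\mathcal B/m.\tag{5}$$

*Step 2: the dimension count.* There are at most $k-1$ unserved clusters other than $C_*$. Choose a unit $v\in V$ with $\partial_vL_i=0$ for all of them. Then $\partial_vL_*=\partial_vL_U$.

*Step 3: $\bar a$ varies little within an unserved cluster.* Let $x,y$ belong to the same unserved cluster. Both $d_j(x)/d_j(y)$ and its inverse are at most $1+1/K$. Hence $u_j(y)/u_j(x)\in[e^{-2p/K},e^{2p/K}]$. Since $K\ge10p$,
$$|u_j(y)-u_j(x)|\le\frac{3p}Ku_j(x),\qquad u_j(y)\le2u_j(x).$$
The identity $\big|\xi/|\xi|^2-\zeta/|\zeta|^2\big|=|\xi-\zeta|/(|\xi||\zeta|)$ gives $|a_j(y)-a_j(x)|\le b_j(x)/K$. Now write
$$\bar a(y)-\bar a(x)=\sum_j\big(u_j(y)-u_j(x)\big)a_j(x)+\sum_ju_j(y)\big(a_j(y)-a_j(x)\big).$$
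By Jensen's inequality, with the right side evaluated at $x$,
$$\big(\bar a(y)-\bar a(x)\big)^2\le K^{-2}\Big(18p^2\sum_ju_ja_j^2+8\sum_ju_jb_j^2\Big).$$

This bound persists when $\bar a(y)$ is replaced by any weighted mean of $\bar a$ over the cluster. With weights $\rho^qd\nu$ on $C_i$, that mean is $\partial_vL_i/(qL_i)$. Split each second moment into squared mean and variance, and use Step 2. This gives
$$\int_U\rho^q\bar a^2d\nu\le\frac{(\partial_vL_U)^2}{q^2L_*}+\frac{18p^2\mathcal A+8\mathcal B}{K^2}.\tag{6}$$

*Step 4: conclusion.* We have $8(p+q)/K^2\le4\kappa$ and $18p^2(p+q)/K^2\le18\kappa(p+2)$. By (1), (6) and then (5),
$$\begin{aligned}
\frac{\partial_v^2L_U}q-\frac{(p+q)(\partial_vL_U)^2}{q^2L_*}
&\le(1+4\kappa)\mathcal B-(p+2)(1-18\kappa)\mathcal A\\
&\le\big[1+4\kappa-(1+\gamma)(1-19\kappa)\big]\mathcal B\\
&\le(42\kappa-\gamma)\mathcal B\le-\gamma\mathcal B/2 .
\end{aligned}$$
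On $C_*$ we have $\rho^qu_j/d_j^2=\rho^{p+q}/d_j^{p+2}\ge r^{p+q}/D^{p+2}$ for every $j$. This is where the polynomial tail enters. It gives $\mathcal B\ge wr^{p+q}/D^{p+2}$. Together with $L_*\ge wr^q$, this proves the lemma. $\square$

### B.2 Proof of Theorem 3.2

The condition $r\ge r_0$ says that $\tau^{q-2}\le\Lambda/(12(p+q))$. Since $r\le R(\mu)\le D$, we have $\Lambda\le wr^{q-2}$. Hence $\tau\le r$ and $\tau^q\le wr^q$.

Let $C_*$ contain a point attaining $R(\mu)$. As $R(\mu)\ge2r>\tau$, this cluster is unserved. On it,
$$\rho\ge k^{-1/p}\big(R(\mu)-\sigma\big)\ge k^{-1/p}R(\mu)/2\ge r .$$
Take $v$ from Lemma B.1. By (2), the served clusters contribute at most $q\tau^{q-1}$ to $|\partial_vL|$, and at most $q(p+q)\tau^{q-2}$ to $\partial_v^2L$. Therefore
$$\partial_v^2L\le-\frac{q\Lambda}2+\frac{2(p+q)}{qwr^q}\big(|\nabla L|^2+q^2\tau^{2q-2}\big)+q(p+q)\tau^{q-2}.$$
The two terms containing $\tau$ sum to at most $3q(p+q)\tau^{q-2}\le q\Lambda/4$. $\square$

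### B.3 Proof of Corollary 3.3

*(1)* Suppose $R(\mu)>R_0$. Then $L(\mu)>0$, so $\mu\in\mathcal K^k$ by Lemma 3.1. Theorem 3.2 with $r=R(\mu)/(2k^{1/p})$ gives a negative eigenvalue, a contradiction.

*(2)* Since $\tau,D\ge\sigma$, we have $R_0\ge2\sigma$, and so $\sigma<\Delta/6$. We show that any $\mu$ with $R(\mu)\le\Delta/3$ recovers the clusters. Each cluster has a center within $R(\mu)+\sigma<\Delta/2$ of all its points. That center is more than $\Delta/2$ from every other data point. So these $k$ centers are distinct, and each is the nearest center on its own cluster.

*(3)* Label the centers by their clusters. Below, $c>0$ depends only on $p,q$. Put $\epsilon=(3/C)^p\beta/k$. Taking $y\in C_i$ in the hypothesis shows that $\beta\le\nu(C_i)\le1$.

For $x\in C_i$ and $j\ne i$, we have $d_i\le3R_0/2$ and $d_j\ge\Delta/2$. Hence $u_j\le\epsilon$ and $1-u_i\le(3/C)^p$.

Let $t=\max_i\operatorname{dist}(\mu_i,\operatorname{conv}C_i)$, attained at $i$, and suppose $t>\sigma$. There is a unit vector $e$ with $\langle\mu_i-x,e\rangle\ge t$ on $C_i$. Everywhere on $X$ we have $\rho\le t+\sigma\le2t$. Separating $C_i$ from the other clusters in (3) gives
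$$0=\langle\nabla_{\mu_i}L,e\rangle/q\ge c\beta t^{q-1}-\epsilon(2t)^{q-1}.$$
This is impossible for large $C$. So $\mu$ belongs to the convex set
$$\mathcal N=\{\mu:\operatorname{dist}(\mu_i,\operatorname{conv}C_i)\le\sigma\text{ for all }i\}.$$

Throughout $\mathcal N$ the same bounds on the memberships hold, and $\rho\le2\sigma$. Apply (4) with $o=i$ on $C_i$. For large $C$ and $v\ne0$,
$$\partial_v^2L/q\ge\big(c\beta\sigma^{q-2}-2(p+2)\epsilon(2\sigma)^{q-2}\big)|v|^2>0 .$$
Thus $\mathcal N$ contains at most one critical point, and all second-order stationary points agree up to relabeling.

Projection onto $\mathcal K$ increases no $d_j$, so it does not increase $L$. Hence a global minimizer exists by compactness. It is second-order stationary, and so equals $\mu$ up to relabeling. $\square$

### B.4 Proof of Theorem 3.4

Suppose a local minimizer violates the bound. Then $\mu\in\mathcal K^k$ by Lemma 3.1. With $r=R(\mu)/(2k^{1/p})$,
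$$\tau<\tfrac12wh\,(r/D)^{p+2}.\tag{7}$$
Since $r,h\le D$, this implies $\tau<h/2$ and $\tau<r$. As in B.2, there is an unserved cluster $C_*$ on which $\rho\ge r$.

Assume that some cluster $C_i$ is served, by the center $\mu_j$. Separating the two convex hulls gives a unit vector $e$ with $\langle\mu_j-x,e\rangle\ge h-K\sigma\ge h/2$ for all $x\in X\setminus C_i$. In $\langle\nabla_{\mu_j}L,e\rangle/2$, the contributions are as follows:

- $C_*$ contributes at least $\tfrac12wh(r/D)^{p+2}$;
- $C_i$ contributes at least $-\tau$, by (2);
- every other cluster contributes a nonnegative amount.

By (7) the total is positive, which contradicts stationarity.

So no cluster is served, and $L=L_U$ is smooth near $\mu$. Lemma B.1 then gives a direction of negative curvature, a contradiction. $\square$

## Appendix C. Convergence analysis

**Proof of Theorem 4.1.** We use two published results.

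- (Attouch et al., 2013.) Let $F$ be $C^1$ and definable in an o-minimal structure. Suppose a bounded sequence satisfies $F(z^t)-F(z^{t+1})\ge a|z^{t+1}-z^t|^2$ and $|\nabla F(z^{t+1})|\le b|z^{t+1}-z^t|$ for some $a,b>0$. Then it converges to a critical point.
- (Lee et al., 2019.) Let $G$ be a $C^1$ self-map of an open set with everywhere invertible Jacobian. The points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus above one form a null set.

Let $G=\mathrm{id}-\eta\nabla L$. On $B^k$ we have $\rho^qu_j/d_j^2\le D'^{\,q-2}$. By (3), each updated center is a convex combination of the old center and data points. So $G$ maps $B^k$ into itself.

By (2), $\eta\|\nabla^2L\|$ is bounded on $B^k$ by a constant below one. This gives both descent inequalities and the invertibility of the Jacobian. Since $X$ is finite, $L$ is definable in the real exponential field, which is o-minimal. Hence every orbit converges to a critical point. A negative Hessian eigenvalue there gives a Jacobian eigenvalue above one, which occurs only for a null set of initializations. $\square$

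**Proof of Theorem 4.2.** Take $D=1$ and $|v|=1$. We have $\partial_vb_j^2=-2a_jb_j^2$ and $|a_j|\le b_j\le1/\rho$. Differentiating (1), with the formulas of Appendix A for $\partial_va_j$ and $\partial_vu_j$, gives
$$|\partial_v^3\rho^q|\le C(p,q)\rho^{q-3}\quad\text{where }\rho>0 .$$
Along a line of configurations, $\rho(x)$ vanishes either identically or at finitely many points. Within distance one of $\mathcal K^k$ we have $\rho\le2$. So in that region a single constant $M(p,q)$ bounds $|\nabla L|$, $\|\nabla^2L\|$, and the Lipschitz constant of $\partial_v^2L$ along lines of direction $v$.

All steps of the algorithm therefore have length at most one. By Taylor's formula, and because projection does not increase $L$,
$$L(\mu^t)-L(\mu^{t+1})\ge\max\Big\{\frac{|\nabla L(\mu^t)|^2}{2M},\ \frac{\lambda^3}{3M^2}\Big\}.$$

Suppose $R(\mu^t)\ge\varepsilon$, and apply Theorem 3.2 with $r=\varepsilon/(2k^{1/p})$. Either $\lambda\ge q\Lambda/8$, or
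$$|\nabla L|^2\ge\frac{q^2\Lambda wr^q}{16(p+q)}\ge\frac{q^2\Lambda^2}{16(p+q)} .$$
As $\Lambda\le1$, the objective drops by at least $c(p,q)\Lambda^3$ in both cases. It is nonincreasing and lies in $[0,1]$, which gives the count. The recovery claim follows from the argument in B.3(2). $\square$

**Proof of Corollaries 4.4 and 4.5.** Take $\mathcal K=\operatorname{conv}X$ and $w=1/n$. The choice of $p$ gives $\gamma=1$ and $k^{1/p}\le e$. Since $p+q\ge5$, also $(12(p+q))^{1/(p+q)}\le e$.

Suppose $\sigma\le\bar\sigma$, $D\le\bar D$ and $n(\bar D/\bar\sigma)^{p+2}\le e^q$. As $R_0$ is increasing in $\sigma$ and $D$,
$$R_0\le2e^2(K+1)\bar\sigma\,\big(n(\bar D/\bar\sigma)^{p+2}\big)^{1/(p+q)}\le C\sqrt{p(p+q)}\,\bar\sigma .$$

For Corollary 4.4, partition $X$ according to an optimal $k$-center solution. Take $\bar\sigma=2R^\star$ and $\bar D=D$, and apply Corollary 3.3(1).

For Corollary 4.5, partition the sample by component. By Gaussian concentration, all points lie within $\bar\sigma/2$ of their means with probability at least $1-\delta$. Every component is sampled with probability at least $1-\delta$. On both events, $\sigma\le\bar\sigma$ and $D\le\bar D$, and $\Delta$ is at least the separation of the means minus $\bar\sigma$. Apply Corollary 3.3(2). $\square$

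## Appendix D. Proof of Theorem 5.1

Sufficiency in part 1 follows from Corollary 3.3(1) with $\mathcal K=\operatorname{conv}X$ and $m=d$. In the constructions below, $\nu$ is uniform on $X$. The constants $c,C$ do not depend on $T$ or $\sigma$.

### D.1 The case $q=2$, and optimality of $\theta$

It suffices to work on a line. Projecting the centers onto a line containing the data does not increase $L$, so a local minimizer on the line is also one in $\mathbb R^d$.

Let $T$ be large and $0<\sigma\le1$. Take four singleton clusters $\pm(T-1)$ and $\pm(T+1)$, and a middle cluster $\{-\sigma/2,0,\sigma/2\}$. Write the five centers as
$$T+y_1,\quad-T-y_2,\quad z_1,\ z_2,\ z_3,\qquad\text{with }|y|_\infty\le\tfrac12,\ |z|_\infty\le1 .$$
Let $F(y,z)$ be the contribution of the four outer points to $L$.

Each outer point has one center at distance in $[1/2,3/2]$. All other centers are at distance at least $T/2$, so their memberships are $O(T^{-p})$. By (2) and (4), for large $T$,
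$$c|v_y|^2-CT^{-p-2}|v_z|^2\le\partial_v^2F\le C|v_y|^2+CT^{-p-2}|v_z|^2.\tag{8}$$

Thus $F(\cdot,0)$ is strictly convex. As $T\to\infty$ it converges uniformly to $\frac17\sum_i(|1-y_i|^q+|1+y_i|^q)$. For large $T$, its minimizer $y^*$ therefore satisfies $|y^*|_\infty\le1/4$. By symmetry, $y_1^*=y_2^*$ and $F(y^*,z)=F(y^*,-z)$. So $(y^*,0)$ is a critical point of $F$. Put $F^*=F(y^*,0)$.

Let $z^*=(-\sigma/2,0,\sigma/2)$, and consider the box $|y|_\infty\le1/2$, $|z-z^*|_\infty\le\sigma/8$. At $(y^*,z^*)$ the middle cluster costs nothing, so (8) gives
$$L(y^*,z^*)\le F^*+CT^{-p-2}\sigma^2 .$$
On the boundary of the box, either $|y-y^*|\ge1/4$, or some middle point is at distance at least $\sigma/8$ from all centers. In both cases (8) gives
$$L\ge F^*-CT^{-p-2}\sigma^2+c\sigma^q .$$
If $T^{-p-2}\le c'\sigma^{q-2}$ for a small constant $c'$, the minimum over the box is attained in its interior. It is a local minimizer with $R(\mu)\ge1$, because a single center covers each outer pair.

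For $q=2$, fix a large $T$ and let $\sigma\to0$. This shows that $(p,2)$ is benign in no dimension.

For $q>2$, set $\sigma^{q-2}=T^{-p-2}/c'$ and let $T\to\infty$. Since $D=2T+2$, the quantity $\sigma^\theta D^{1-\theta}=(\sigma^{q-2}D^{p+2})^{1/(p+q)}$ stays bounded. This proves part 2.

### D.2 The case $p\le d-2$

For a finite subset $Z$ of the unit sphere, put $\Phi(y)=|Z|^{-1}\sum_{x\in Z}|x-y|^{-p}$. By Jensen's inequality,
$$\frac1{|Z|}\sum_{x\in Z}\rho(x)^q\ge\Big(\sum_j\Phi(\mu_j)\Big)^{-q/p}.\tag{9}$$

*Suppose $p<d-2$.* Let $X=Z$ be the vertices of a regular simplex, and let $k=d+1$. Their mean is zero and their second-moment matrix is $I/d$. Hence
$$\Phi(y)=1-\frac{p(d-2-p)}{2d}|y|^2+O(|y|^3).$$
Equality holds in (9) at $\mu=0$, so $\mu=0$ is a strict local minimizer. It has $R(\mu)=1$, although $\sigma=0$.

*Suppose $p=d-2$.* Fix an integer $t\ge q$. Let $Z$ be a spherical $t$-design, that is, a finite set on which every polynomial of degree at most $t$ has the same average as on the sphere. Such sets exist for all $t$ and $d$ (Seymour & Zaslavsky, 1984).

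For $|y|<1$, the spherical average of $|x-y|^{2-d}$ equals one, by Newton's shell theorem. The degree-$t$ Taylor polynomial in $y$ of $(1-2\langle x,y\rangle+|y|^2)^{-p/2}$ has degree at most $t$ in $x$. Therefore
$$\Phi(y)=1+O(|y|^{t+1}).$$

Let $k=|Z|+1$. The clusters are the singletons of $Z$, together with the $k$-point set $Y=\frac\sigma2(Z\cup\{0\})$, whose diameter is at most $\sigma$. Let $\mu^*$ enumerate $Y$. For unit vectors $x,z$ we have $|x-\sigma z/2|=|z-\sigma x/2|$. So for $x\in Z$,
$$\sum_j|x-\mu_j^*|^{-p}=1+|Z|\,\Phi(\sigma x/2)=k+O(\sigma^{t+1}).$$
It follows that $L(\mu^*)=\nu(Z)k^{-q/p}+O(\sigma^{t+1})$.

Let $c_0\sigma$ be a quarter of the least distance between points of $Y$, and consider the neighborhood $\max_j|\mu_j-\mu_j^*|\le c_0\sigma$. On its boundary, some point of $Y$ is at distance at least $c_0\sigma$ from all centers. By (9), on that boundary,
$$L\ge\nu(Z)k^{-q/p}-C\sigma^{t+1}+c\sigma^q .$$
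Since $t+1>q$, this exceeds $L(\mu^*)$ for small $\sigma$. The neighborhood therefore contains a local minimizer, and it has $R(\mu)\ge1-\sigma$. Letting $\sigma\to0$ shows that $(p,q)$ is not benign. $\square$
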